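# FEDERATED ACTIVE MULTI-TASK REPRESENTATION LEARNING WITH A BYZANTINE MAJORITY: ORACLE RISK AND OPTIMAL WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active multi-task representation learning spends its sampling budget on the source tasks that appear most relevant to a target task. In a federated system, relevance is inferred from what the sources report, so one dishonest source can capture the budget. We show that any number of Byzantine sources can be tolerated in polynomial time, with no first-order loss in source sample complexity in high dimension. This holds even when every source has fewer samples than the dimension.

Our adaptive algorithm matches, up to a factor arbitrarily close to one, an oracle that knows which sources are honest, knows their relevance, and allocates optimally. Samples requested from Byzantine sources are charged to our budget. For a given allocation, a second algorithm learns one representation that attains the oracle error for all targets at once. If the honest tasks have rank $k$ and leverage at most $\mu$, and $f$ sources are Byzantine, its width is essentially $k+\mu f$. Lower bounds show that the leading constants of both the risk and the width are optimal.

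## 1 INTRODUCTION

Multi-task representation learning pools data from related source tasks to find features on which a target task can be learned from few examples (Du et al., 2021; Tripuraneni et al., 2021). Sources differ in usefulness, so Chen et al. (2022) proposed sampling them according to their estimated relevance. The A-LRRL algorithm (Anonymous, n.d.), which is our starting point, carries this idea to a federated setting in which each source has fewer samples than the input dimension.

These features together create a vulnerability. The server sees no raw data, and no single source has enough data to determine its own model. A source that reports a large multiple of the target's head receives almost all the weight of a minimum-norm relevance vector. Majority voting does not repair this, because active sampling matters most when the useful sources are a small minority.

In this paper we ask how much of the benefit of active sampling survives when the sources cannot be trusted. To first order, all of it does.

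**Our Contributions.**

**(i) One representation for all targets.** For a given allocation, we attain the error of an oracle that uses only the honest data. Each Byzantine source costs $\mu$ extra dimensions. If a fraction $\alpha$ of the sources is honest and their tasks are evenly spread, the width is essentially $k/\alpha$ (Theorem 5.1).

**(ii) Oracle-optimal active sampling.** Knowing neither the honest set nor the relevance vector, we match the best allocation under a total budget and a per-source cap. The target sample size has no polynomial dependence on the input dimension (Theorem 5.2).

**(iii) Lower bounds.** The risk is locally optimal at every instance, and the width is optimal in the worst case. The target sample size in (ii) is optimal in the worst case up to logarithms (Theorem 5.3).

## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^\top Qx$. The projections onto a subspace $V$ and onto its orthogonal complement are $P_V$ and $P_V^\perp$. We set $0/0=0$, and $x/0=\infty$ for $x>0$.

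**Problem Formulation.** There are sources $m\in[M]$ and a trusted target with index $0$. A fixed unknown set $H\subseteq[M]$ of sources is honest. The other $f=M-|H|$ sources are Byzantine.

**Assumption 2.1** (Honest tasks)**.** On request, each party $m\in H\cup\{0\}$ draws independent samples $x\sim N(0,I_d)$, $y\mid x\sim N(x^\top\theta_m,\sigma^2)$. The matrix $\Theta=[\theta_m]_{m\in H}$ has rank $k\ge1$, and $\theta_0=\Theta\nu$ for some *relevance vector* $\nu$. The learner knows $\sigma>0$ and a bound $R\ge\max_{m\in H}\|\theta_m\|$.

**Assumption 2.2** (Adversary)**.** The Byzantine sources collude and send arbitrary messages. They know the algorithm, all parameters, and every message sent so far, including the honest messages of the current round. They do not see the raw samples or private state of honest parties.

A *representation* is a subspace $V\subseteq\mathbb R^d$. Its *width* is $\dim V$ and its *error* is $\|P_V^\perp\theta_0\|^2$. The excess risk of a predictor is $\mathrm{ER}(\hat\theta)=\|\hat\theta-\theta_0\|^2$.

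**Definition 2.3** (Balanced weights)**.** A vector $t\in[0,\infty)^H$ is *$\mu$-balanced* if
$$t_m\theta_m\theta_m^\top\preceq\mu\sum_{j\in H}t_j\theta_j\theta_j^\top\qquad\text{for all }m\in H.$$

Equivalently, all column leverage scores of $\Theta\,\mathrm{diag}(t)^{1/2}$ are at most $\mu$. Every $t$ is $1$-balanced. For well-conditioned incoherent tasks, the all-ones vector is $O(k/|H|)$-balanced. Our algorithms take $\mu\in[1/M,1]$ as an input. They need not know $k$ or $f$.

For a compact convex set $\mathcal N\subset[0,\infty)^M$ of allocations, the *oracle risk* is
$$\epsilon^\star(\mathcal N)=\sigma^2d\,\min\Big\{\sum_{m\in H}\frac{\nu_m^2}{n_m}:\ \Theta\nu=\theta_0,\ n\in\mathcal N\Big\}.\tag{1}$$
Theorem 5.3(a) justifies the name. Let $\mathcal N_{N,\bar n}$ consist of the allocations with $\sum_m n_m\le N$ and $\max_m n_m\le\bar n$. The data-scarce regime is $\bar n<d$. Without a cap, (1) equals $\sigma^2d\min\|\nu\|_1^2/N$, as in Elfving (1952).

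**Conventions.** Fix a failure probability $\delta$ and an accuracy parameter $\eta$ below a small absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms and powers of $1/\eta$. The symbols $C,C',C_1,C_2$ denote sufficiently large polynomials in $1/\eta$. For a total budget $N$ and a large absolute constant $c_0$, put
$$T=\lceil\log_2(2+NR^2/\sigma^2)\rceil,\qquad \Lambda=\lceil c_0\log(MT/(\eta\delta))\rceil .$$

## 3 RELATED WORK

**Multi-task representation learning** with honest sources and passive sampling now has sharp or nearly sharp rates in several regimes (Niu et al., 2024; Ding et al., 2026; Cai et al., 2026). For active sampling, Wang et al. (2023) improved the bound of Chen et al. (2022) to $\tilde O(\sigma^2k(d+M)\|\nu\|_1^2/\epsilon)$ source samples for excess risk $\epsilon$. Both works need an oracle for a nonconvex problem and at least $d$ samples per source. A-LRRL addresses these two requirements under a small-noise condition. All of these works trust every source.

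**Robust multi-task learning** allows a small fraction of outlying tasks in Duan & Wang (2023) and Tian et al. (2023), with order $d$ samples per task. See also Tian et al. (2026). Byzantine federated representation learning is studied by Singh & Vaswani (2024), Le & Moothedath (2025) and Toso et al. (2026). We know of no guarantee in this literature for a Byzantine majority or for relevance-based adaptive sampling. Checking updates against a small trusted dataset is an established defense (Xie et al., 2019; Cao et al., 2021).

**List-decodable and semi-verified learning** handle a corrupted majority (Charikar et al., 2017). Diakonikolas et al. (2021) approximately locate a mean in a subspace of dimension $O(1/\alpha)$, and Das et al. (2023) list-decode a single regression vector from batches. Hardt & Moitra (2013) recover a $k$-dimensional subspace of $\mathbb R^p$ that contains more than a $k/p$ fraction of noiseless, fully observed points. Their threshold is the closest precedent for our width $k/\alpha$.

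**Borrowed techniques.** Capping leverage scores by reweighting is from Cohen et al. (2015). Our adaptive method builds on the orthogonal greedy algorithm (DeVore & Temlyakov, 1996). The independence of adaptively chosen orthogonal Gaussian queries is standard; see, for example, Simchowitz et al. (2018). Theorem 5.3(d) adapts the mixture argument for Huber contamination (Chen et al., 2018).

## 4 PROPOSED ALGORITHMS: EXPAND-AND-SHRINK AND BID-AND-VERIFY

Parties use two local operations. Each call draws $n$ new samples $(X,Y)$.

- $\mathrm{Fit}(V,n)$ returns the least-squares estimate within $V$.
- $\mathrm{Grad}(u,n)$ returns $g=X^\top(Y-Xu)/n$. With $\hat\tau=\|Y-Xu\|^2/n$, the *summary* of the call is $s=\sqrt{n/\hat\tau}\,(u+g)$.

Algorithm 1 first takes the span of all summaries. A Byzantine message can only enlarge a span, so no honest information is lost. It then shrinks the span by capping each source's leverage. Every shrinking step uses new samples. This matters because the honest noise then has the dimension of the current span, which decreases along with the cap.

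---

**Algorithm 1: Expand-and-Shrink**

**Input:** allocation $(n_m)$ and $\mu$. Set $V=\{0\}$ and $\lambda=C_1M\Lambda$.

For epochs $i=1,\dots,T+1$:

1. Set $b_m=\lceil\eta n_m/T\rceil$ if $i\le T$, and $b_m=n_m$ otherwise. Each source computes $u_m=\mathrm{Fit}(V,\lceil\eta b_m\rceil)$.
2. **Expand.** Each source sends the summary of $\mathrm{Grad}(u_m,b_m)$. Replace $V$ by the span of these $M$ vectors.
3. **Shrink.** Repeat $\Lambda$ times:
   - Each source sends $s_m$, the summary of $\mathrm{Grad}(u_m,\lceil\eta b_m/\Lambda\rceil)$ projected onto $V$.
   - Set $\beta=(1+\eta)^4\mu+\eta\dim V/M$ and all $\pi_m=1$. Write $\Sigma=\lambda I_V+\sum_m\pi_ms_ms_m^\top$.
   - While some $m$ has $\pi_ms_m^\top\Sigma^{-1}s_m>\beta$, divide $\pi_m$ by $1+\eta$ and update $\Sigma$.
   - Replace $V$ by the span of the eigenvectors of $\Sigma$ with eigenvalue above $\lambda/\eta$.

**Return** $V$. Any summary that is malformed or has norm above $2^Td\Lambda$ is replaced by zero.

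---

Algorithm 2 measures relevance by the correlation between a source and the unexplained part of the target. Sources bid this correlation, and the highest bidder delivers a gradient, which we call a *block*. The target checks the block against the bid. A Byzantine winner must therefore help almost as much as an honest source would have, or be evicted.

---

**Algorithm 2: Bid-and-Verify**

**Input:** $N,\bar n,\epsilon,\mu$. Set
$$q=N/\bar n,\quad L=\lceil4\eta^{-4}\Lambda M/q\rceil,\quad v=\sigma^2dL/\bar n,\quad n'=\lceil C_2M\Lambda^2\sigma^2/\epsilon\rceil .$$

**Warm-up.** Obtain $V$ from Algorithm 1 with all $n_m=\lceil\eta N/M\rceil$. Each source computes $u_m=\mathrm{Fit}(V,\lceil\eta N/M\rceil)$.

For rounds $\ell=1,\dots,L$:

1. Set $\epsilon_\ell=L\epsilon/\ell$ and $\phi=\eta\sigma\sqrt{\epsilon_\ell d/N}$.
2. **Refresh**, if $\ell\in\{1,2,4,\dots\}$. The target computes $u_0=\mathrm{Fit}(V,n')$. Every party calls $\mathrm{Grad}(u_m,\cdot)$ twice and projects the results onto $V^\perp$, obtaining $g_m$ and $g_m'$. A source uses $\lceil\eta N/(M\Lambda)\rceil$ samples per call, and the target uses $n'$. The target publishes $g_0$. All $g_m'$ stay private.
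3. A source is *eligible* if it has never been evicted and has not been chosen in this round. Repeat until $q$ blocks are accepted or no source is eligible:
   - **Bid.** The target publishes $P_Vg_0'$. Source $m$ bids $c_m=\langle g_m,g_0\rangle-\langle g_m',P_Vg_0'\rangle$.
   - **Deliver.** The eligible source with largest $|c_m|$ sends $g=\mathrm{Grad}(u_m,\lceil\bar n/L\rceil)$. Set $\bar g=P_V^\perp g$, and enlarge $V$ by $\bar g$.
   - **Verify.** Accept the block if $\|\bar g\|\le(1+5\eta)\sqrt v$ and $|\langle\bar g,g_0'\rangle-c_m|\le3\phi$. Otherwise evict the source.

**Return** the target's estimate $\hat\theta=\mathrm{Fit}(V,n')$.

---

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 GUARANTEES FOR ALGORITHM 1 (GIVEN ALLOCATION) AND ALGORITHM 2 (ADAPTIVE ALLOCATION)

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. Put $N=\sum_mn_m$ and $D=d+CM\Lambda^3$, and suppose that $n_m\ge CT(k+\mu D)$ for all $m$. Algorithm 1 requests at most $(1+O(\eta))n_m$ samples from source $m$. With probability at least $1-\delta$,*
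$$\dim V\le(1+O(\eta))(k+\mu f),$$
*and, simultaneously for all $\nu\in\mathbb R^H$ and all $\mu$-balanced $t$ with $t_m\le n_m$,*
$$\|P_V^\perp\Theta\nu\|^2\le(1+O(\eta))\,\sigma^2D\sum_{m\in H}\frac{\nu_m^2}{t_m}.$$

The proof is in Appendix B.2.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let the all-ones vector be $\mu$-balanced. Suppose that $N/\bar n\in[M]$ and*
$$d\ge C'M\Lambda^3,\qquad N\ge C'T\mu Md,\qquad \epsilon^\star(\mathcal N_{N,\bar n})\le\epsilon\le\sigma^2 .$$
*Algorithm 2 requests at most $(1+O(\eta))N$ source samples, including those requested from Byzantine sources. It requests at most $(1+O(\eta))\bar n$ samples from any one source and at most $C'M\Lambda^3\sigma^2/\epsilon$ from the target. For any number of Byzantine sources, with probability at least $1-\delta$,*
$$\mathrm{ER}(\hat\theta)\le(1+O(\eta))\,\epsilon .$$

The proof is in Appendix C.2.

The lower bounds below apply even to centralized, computationally unbounded, adaptive learners. Such a learner uses $n_0$ target samples and outputs a subspace $V$ of dimension at most $p$. A point estimate is covered by $p=1$.

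**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) (Risk.) Fix any instance and any $\mathcal N$ with $0<\epsilon^\star=\epsilon^\star(\mathcal N)<\infty$. There is a vector $u$ with the following property. Draw $\xi\sim N(0,\frac{\epsilon^\star}{\eta d}I)$, and replace every $\theta_m$, $m\in H\cup\{0\}$, by $(I+\xi u^\top)\theta_m$. This preserves relevance vectors and balancedness. Every learner whose allocation is dominated by an element of $\mathcal N$, even one that knows everything except $\xi$, has*
$$\mathbb E\|P_V^\perp\theta_0\|^2\ge\frac{(1-p/d)^2\,\epsilon^\star}{1+\eta+n_0\epsilon^\star/(\sigma^2d)}.$$

*(b) (Width.) Let $1/\mu$ be an integer, $K=k+\lfloor\mu f\rfloor\le\min(d,\mu M)$ and $n_0=0$. Whatever its sample sizes, every learner has $\mathbb E\|P_V^\perp\theta_0\|^2\ge(1-p/K)R^2$ on some rank-$k$ instance with at most $f$ Byzantine sources. In that instance the all-ones vector is $\mu$-balanced, and $\theta_0$ is the parameter of an honest source.*

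*(c) (Target samples.) Let $N\ge M$, $\epsilon^\star=\sigma^2d/N$ and $n_0=a\sigma^2/\epsilon^\star$, where $1\le a\le M\le d$. Every learner with source budget $N$ has $\mathbb E\,\mathrm{ER}\ge c\,\epsilon^\star\sqrt{M/a}$ on some instance whose single honest source has parameter $\theta_0$.*

*(d) (Many sources.) Let $M\ge24$, $\bar n\ge\log M$, $p\le d/4$ and $n_0=0$. Every learner with cap $\bar n$ has $\mathbb E\|P_V^\perp\theta_0\|^2\ge c\sigma^2/(\bar n\log M)$ on some instance in which $|H|\ge M/4$ and all honest parameters equal $\theta_0$.*

The proof is in Appendix D. Parts (a) and (c) use Gaussian priors and impose no norm bound.

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion on Theorem 5.1.** Suppose the allocation is itself $\mu$-balanced and $d\gg CM\Lambda^3$. Taking $t=n$ gives the oracle risk, with the optimal leading constant by Theorem 5.3(a). The width is optimal by part (b). By part (d), the term $M$ in $D$ cannot be removed in general, apart from logarithms. By Lemma A.1, fitting a head on $V$ with additional risk $\epsilon\le\sigma^2$ takes $\tilde O((k+\mu f)\sigma^2/\epsilon)$ target samples, provided the error of $V$ is at most $\sigma^2$.

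If $\mu=O(k/|H|)$, the honest sources need $\tilde O(k(d+M))$ samples in all, so each can have far fewer than $d$.

The theorem also applies without incoherence. For any $\Theta$, $n$ and $\mu$, there is a $\mu$-balanced $t\le n$ with $t_m=n_m$ for all but $k/\mu$ honest sources (Cohen et al., 2015, Lemma 1).

**Discussion on Theorem 5.2.** Without a cap, the source sample complexity is
$$(1+O(\eta))\,\sigma^2d\,\|\nu\|_1^2/\epsilon+\tilde O(\mu Md),$$
where $\nu$ is the best relevance vector on the honest sources. The choice $\mu=1$ is always allowed, and smaller $\mu$ permits caps below $d$.

Compared with Wang et al. (2023), the factor $k$, the optimization oracle and all dependence on singular values disappear. In exchange, the target sample size scales with $M$ rather than $k$. Theorem 5.3(c) shows that this is necessary against arbitrarily many Byzantine sources, even to come within a constant factor of the oracle. If $d<C'M\Lambda^3$, that many samples let the target learn alone, so the dimension condition excludes only a trivial case.

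**Time and Communication Complexity.** Both algorithms use polynomially many least-squares solves, projections and eigendecompositions. A weight is reduced only while $\pi_m\|s_m\|^2>\lambda\beta\ge1$. It is therefore reduced $O((T+\log(d\Lambda))/\eta)$ times per shrinking step. Algorithm 1 takes $O(T\Lambda)$ communication rounds, and Algorithm 2 adds $\tilde O(M)$. In each round a source uploads at most one vector of length $d$.

## 6 CONCLUSION AND FUTURE WORK

In high dimension, Byzantine sources leave the leading source sample complexity of active multi-task learning unchanged. Their cost appears in the width of the representation, the target sample size and the warm-up.

Our results are theoretical and assume isotropic Gaussian inputs. The polynomials in $1/\eta$ are not optimized. We have not shown that the target sample size in Theorem 5.2 is optimal when $k+\mu f\ll M$. We also leave open an adversary that can read the honest parties' raw data in advance.

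# APPENDIX

## A PRELIMINARIES

Call an event *likely* if its conditional probability given the past is $1-O(e^{-\Lambda})$. The following standard events are likely:

- $|\chi_n^2-n|\le2\sqrt{n\Lambda}+2\Lambda$.
- For $n\ge p$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+\sqrt{2\Lambda}$ of $\sqrt n$.

Each upper bound uses $(MT\Lambda/\eta)^{O(1)}$ likely events. For large $c_0$ their total failure probability is at most $\delta/2$, and we work on their intersection.

**Lemma A.1.** *Let $u=\mathrm{Fit}(V,n)$ for a party with parameter $\theta$, where $n\ge C(\dim V+\Lambda)$. It is likely that*
$$\|u-P_V\theta\|^2=O\Big(\frac{\dim V+\Lambda}{n}\Big)\big(\sigma^2+\|P_V^\perp\theta\|^2\big).$$
*In particular, $\sigma^2+\|u-\theta\|^2\le(1+\eta)(\sigma^2+\|P_V^\perp\theta\|^2)$.*

*Proof.* Regressing on the coordinates in $V$ leaves Gaussian noise of variance $\sigma^2+\|P_V^\perp\theta\|^2$, independent of those coordinates. The squared norm of its projection onto the column space of the design is this variance times a $\chi^2_{\dim V}$ variable. The smallest singular value of the design is likely at least $\sqrt n/2$. ∎

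**Lemma A.2.** *Let $g=\mathrm{Grad}(u,n)$, $h=\theta-u$, $\tau=\sigma^2+\|h\|^2$ and $\chi=\hat\tau/\tau$. Then $n\chi\sim\chi^2_n$ and*
$$g=\chi h+\sqrt{\hat\tau/n}\;z,\qquad z\sim N(0,I-hh^\top/\tau)\text{ independent of }\chi.\tag{2}$$
*Define $\zeta$ by $g=h+\sqrt{\hat\tau/n}\,\zeta$. There is a standard Gaussian vector $\tilde z$, depending only on this call, such that for $n\ge C\Lambda$ it is likely that*
$$|\chi-1|=O(\sqrt{\Lambda/n})\le\eta,\qquad\|\zeta-\tilde z\|=O(\sqrt\Lambda).$$

*Proof.* The residual $e=y-x^\top u$ is $N(0,\tau)$. The vector $x-eh/\tau$ is independent of $e$ and has covariance $I-hh^\top/\tau$. Summing $ex$ over the samples, conditionally on the residuals, gives (2).

Write $z=(I-hh^\top/\tau)^{1/2}\tilde z$. Then $\|z-\tilde z\|$ is at most the absolute coordinate of $\tilde z$ along $h$. Finally, $\|\zeta-z\|\le\sqrt{n/\chi}\,|\chi-1|$. ∎

An honest summary therefore equals $a_m\theta_m+\zeta_m$, where $a_m=\sqrt{n/\hat\tau_m}$ for its batch size $n$. Let $P$ be a rank-$p$ projection fixed before the samples are drawn. Bounding the matrix $[\zeta_m-\tilde z_m]$ by its Frobenius norm, we find that the following is likely:
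$$\max_{m\in H}\|P\zeta_m\|^2=O(p+\Lambda),\qquad\big\|P[\zeta_m]_{m\in H}\big\|\le\sqrt p+O(\sqrt{M\Lambda}).\tag{3}$$
Here the union bound over $m$ is included in our count of events. In particular, no honest summary exceeds the norm limit in Algorithm 1.

## B THEORETICAL ANALYSIS OF ALGORITHM 1

Fix a $\mu$-balanced $t\le n$. Put $A=\Theta\,\mathrm{diag}(t)^{1/2}$ and $\Delta(V)=\|P_V^\perp A\|^2$. Definition 2.3 gives, for every $Q\succeq0$,
$$t_m\|\theta_m\|_Q^2\le\mu\|Q^{1/2}A\|^2.\tag{4}$$
For a round of summaries, put $\psi=\max_{m\in H}t_m/a_m^2$. None of the likely events depends on $t$.

### B.1 SUPPORTING RESULTS AND PROOFS

When the reweighting loop ends, let $Q=\lambda\Sigma^{-1}$ on $V$, extended by zero on $V^\perp$. Then $0\preceq Q\preceq P_V$.

**Lemma B.1.** *For all real $c_m$,*
$$\Big\|\sum_mc_ms_m\Big\|_Q^2\le\sum_mc_m^2\Big(\lambda+\frac{1+\eta}{\beta}\|s_m\|_Q^2\Big).$$

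*Proof.* The matrix $\Sigma^{-1/2}[\sqrt{\pi_m}s_m]$ has norm at most one, so the left side is at most $\lambda\sum_m c_m^2/\pi_m$.

Suppose the final weight satisfies $\pi_m<1$. Just before its last reduction, $(1+\eta)\pi_ms_m^\top\Sigma^{-1}s_m>\beta$. The matrix $\Sigma$ has only decreased since then. Hence $\lambda/\pi_m\le(1+\eta)\|s_m\|_Q^2/\beta$. ∎

**Lemma B.2.** *Suppose a shrinking step takes $V$, of dimension $p\in[M]$, to $V'$. Then*
$$(1-\eta)\dim V'\le(1+\eta)^4(k+\mu f)+2\eta p,\qquad \Delta(V')\le\Delta(V)+CM\Lambda\psi .$$

*Proof.* **Dimension.** The eigenvalues of $Q$ on $V'$ are below $\eta$, so
$$(1-\eta)\dim V'\le\operatorname{tr}(P_V-Q)=\sum_m\pi_ms_m^\top\Sigma^{-1}s_m .$$
The Byzantine terms total at most $\beta f\le(1+\eta)^4\mu f+\eta p$.

Let $G=\sum_{m\in H}\pi_ms_ms_m^\top$. Since $\Sigma\succeq\lambda I_V+G$, the honest terms total at most $\operatorname{tr}(G(\lambda I_V+G)^{-1})$. The $k$ largest eigenvalues of $G$ contribute at most $k$. The signal parts $a_mP_V\theta_m$ span at most $k$ dimensions. By the Eckart–Young theorem and (3), the other eigenvalues therefore sum to at most
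$$\sum_{m\in H}\|P_V\zeta_m\|^2=O(Mp\Lambda).$$
They contribute at most $O(Mp\Lambda)/\lambda\le\eta p$, by the choice of $C_1$.

**Error.** Let $E=\|Q^{1/2}A\|^2=\|Ax\|_Q^2$ for a unit vector $x$. Put $c_m=x_m\sqrt{t_m}/a_m$ for $m\in H$. Then
$$\sum_mc_m^2\le\psi,\qquad P_VAx=\sum_mc_m(s_m-P_V\zeta_m).$$
The inequality $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ and (3) give
$$E\le(1+\eta)\Big\|\sum_mc_ms_m\Big\|_Q^2+O(M\Lambda\psi/\eta),\qquad \|s_m\|_Q^2\le(1+\eta)a_m^2\|\theta_m\|_Q^2+O(p\Lambda/\eta).$$
By (4),
$$\sum_mc_m^2a_m^2\|\theta_m\|_Q^2=\sum_mx_m^2t_m\|\theta_m\|_Q^2\le\mu E .$$
Lemma B.1 now yields
$$E\le\frac{(1+\eta)^3\mu}{\beta}E+O\Big(\lambda+\frac{p\Lambda}{\eta\beta}+\frac{M\Lambda}{\eta}\Big)\psi .$$
The coefficient of $E$ on the right is at most $1/(1+\eta)$, and $p/\beta\le M/\eta$. Thus $E\le CM\Lambda\psi$.

Finally, $P_{V'}^\perp\preceq P_V^\perp+Q/\eta$, so $\Delta(V')\le\Delta(V)+E/\eta$. ∎

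### B.2 PROOF OF THEOREM 5.1

Since $\mu D\ge\Lambda^3$, every batch has at least $C\Lambda$ samples. An epoch uses $(1+O(\eta))b_m$ samples of source $m$, which gives the sample count.

**Width.** After expansion, $\dim V\le M$. The dimension recursion in Lemma B.2 has slope at most $1/4$ and fixed point $(1+\eta)^4(k+\mu f)/(1-3\eta)$. After $\Lambda$ steps, the dimension exceeds this fixed point by at most $4^{-\Lambda}M\le\eta$. This proves the width bound at the end of every epoch. In particular, Lemma A.1 applies to every call to Fit.

**Error.** Let $\Delta_i$ be the value of $\Delta$ after epoch $i$. Within epoch $i$, put
$$\tau_m=\sigma^2+\|u_m-\theta_m\|^2,\qquad\Psi=\max_{m\in H}t_m\tau_m/b_m .$$

The expanded space contains every honest summary, so $P_V^\perp\theta_m=-P_V^\perp\zeta_m/a_m$. By (3), after expansion,
$$\Delta(V)\le\big(\sqrt d+O(\sqrt{M\Lambda})\big)^2(1+\eta)\Psi .$$
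Each of the $\Lambda$ shrinking steps has $\psi\le2\Lambda\Psi/\eta$. Lemma B.2 therefore gives $\Delta_i\le(1+\eta)^2D\Psi$.

Lemma A.1 and (4) give $t_m\tau_m\le(1+\eta)(n_m\sigma^2+\mu\Delta_{i-1})$. Hence
$$\Delta_i\le(1+\eta)^3D\max_m\frac{n_m\sigma^2+\mu\Delta_{i-1}}{b_m}.\tag{5}$$

For $i\le T$ we have $b_m\ge\eta n_m/T\ge4\mu D$, so
$$\Delta_i\le2\sigma^2DT/\eta+\Delta_{i-1}/2 .$$
Since $\Delta_0\le NR^2\le2^T\sigma^2$, it follows that $\Delta_T\le5\sigma^2DT/\eta$.

In the last epoch, $b_m=n_m$ and $\mu\Delta_T\le\eta\sigma^2n_m$. Thus (5) gives
$$\Delta_{T+1}\le(1+\eta)^4\sigma^2D .\tag{6}$$
The theorem follows because $\|P_V^\perp\Theta\nu\|^2\le\Delta(V)\sum_m\nu_m^2/t_m$. ∎

## C THEORETICAL ANALYSIS OF ALGORITHM 2

### C.1 SUPPORTING RESULTS AND PROOFS

The private gradients are reused against an adversary that reacts to earlier answers. The next lemma shows that this is safe, because every new query is orthogonal to the earlier ones.

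**Lemma C.1.** *Let $g,g'$ be the outputs of independent calls to Grad, with parameters $(h,\tau,n)$ and $(h',\tau',n')$ as in Lemma A.2. Assume $n,n'\ge C\Lambda$ and $d\ge\Lambda$. Put $\omega^2=\tau/n$ and $\omega'^2=\tau'/n'$.*

*Let $e_1,e_2,\dots$ be orthogonal unit or zero vectors in a fixed subspace $F$. Each $e_j$ may depend on independent randomness, but on the two calls only through $\langle e_i,g\rangle$ and $\langle e_i,g'\rangle$ for $i<j$. Put $P_j=\sum_{i\le j}e_ie_i^\top$. For each fixed $j$, except with probability $O(e^{-\Lambda}\sqrt{\tau\tau'}/\sigma^2)$,*
$$\langle e_j,g'-h'\rangle^2=O(\Lambda\omega'^2),$$
$$\big(g^\top P_jg'-h^\top P_jh'\big)^2=O(\Lambda)\big(\omega'^2\|P_Fh\|^2+\omega^2\|P_Fh'\|^2+d\,\omega^2\omega'^2\big).$$

*Proof.* Use (2), and condition on likely values of $\chi$ and $\chi'$. The density of $z$ relative to $N(0,I)$ is at most $(1-\|h\|^2/\tau)^{-1/2}=\sqrt\tau/\sigma$, and similarly for $z'$. We may therefore take $z,z'$ to be standard Gaussian, at the cost of the stated factor in the failure probability.

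Conditionally on the past, the coordinates of $z$ and $z'$ along a new nonzero $e_i$ are then independent standard normals. Hence:

- $h^\top P_jz'$ is a martingale with conditionally Gaussian increments and total conditional variance at most $\|P_Fh\|^2$. The analogous statement holds for $h'^\top P_jz$.
- $z^\top P_jz'$ has at most $d$ nonzero increments, each with conditional moment generating function $(1-x^2)^{-1/2}\le e^{x^2}$ for $|x|\le1/2$.

By the exponential supermartingale bound, it is likely that these three sums are, in order,
$$O(\sqrt\Lambda\|P_Fh\|),\qquad O(\sqrt\Lambda\|P_Fh'\|),\qquad O(\sqrt{d\Lambda}).$$
It is also likely that $|\langle e_j,z'\rangle|=O(\sqrt\Lambda)$.

Substitute (2) into the two claims. The only remaining terms are $(\chi'-1)\langle e_j,h'\rangle$ and $(\chi\chi'-1)h^\top P_jh'$. They obey the claimed bounds because $|\chi-1|\,\|h\|=O(\sqrt\Lambda\,\omega)$, and likewise for $\chi'$. ∎

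Write $x_{[j]}$ for the $j$th largest absolute entry of a vector $x$, padded with zeros.

**Lemma C.2.** *If $\|\gamma^{(j)}-\gamma\|\le B$ for $j=1,\dots,q$, then*
$$\Big(\sum_{j\le q}\big(\gamma^{(j)}_{[j]}\big)^2\Big)^{1/2}\ge(1-\eta)\Big(\sum_{j\le q}\gamma_{[j]}^2\Big)^{1/2}-B\sqrt{\frac{1+\log q}{\eta}} .$$

*Proof.* At most $\lfloor\eta j\rfloor$ entries of $\gamma^{(j)}-\gamma$ exceed $B/\sqrt{\eta j}$ in absolute value. Hence
$$\gamma^{(j)}_{[j]}\ge\gamma_{[\lfloor(1+\eta)j\rfloor]}-B/\sqrt{\eta j}.$$
The indices $\lfloor(1+\eta)j\rfloor$ are distinct. For each $i\le q$, the number of them in $[i]$ is at least $(i-\eta)/(1+\eta)\ge(1-\eta)^2i$. Summation by parts gives
$$\sum_{j\le q}\gamma^2_{[\lfloor(1+\eta)j\rfloor]}\ge(1-\eta)^2\sum_{j\le q}\gamma_{[j]}^2 .$$
The triangle inequality in $\mathbb R^q$ completes the proof. ∎

### C.2 PROOF OF THEOREM 5.2

Choose $C_2$ large, and then $C'$ larger.

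**Step 1: sample counts.** We have
$$4\eta^{-4}\Lambda M\le qL\le8\eta^{-4}\Lambda M,\qquad v=\sigma^2d\,qL/N .$$
Also $N/M\ge C'\Lambda^3$. So every batch has at least $C\Lambda$ samples, and rounding costs a factor of at most $1+\eta$.

At most $qL$ blocks are accepted. At most $M\le\eta qL$ are rejected, since each rejection is an eviction. Each source is chosen at most $L$ times, and there are at most $\Lambda$ refreshes. The warm-up and the refreshes take $O(\eta N/M)=O(\eta\bar n)$ samples per source. The target uses at most $4\Lambda n'$ samples.

This proves all the sample counts. It also shows that $\dim V=O(\eta^{-4}\Lambda M)$ throughout.

**Step 2: warm-up.** Leverage scores sum to the rank, so $k\le\mu M$. Theorem 5.1 therefore applies, with $D\le2d$. By (6), the warm-up space $V_w$ satisfies
$$\Delta_w:=\|P_{V_w}^\perp\Theta\|^2\le\frac{4\sigma^2dM}{\eta N}\le\frac{\eta^3v}{\Lambda}.\tag{7}$$
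By (4), $\|P_{V_w}^\perp\theta_m\|^2\le\mu\Delta_w\le\eta\sigma^2$ for every $m\in H$. Lemma A.1 then gives
$$\tau_m:=\sigma^2+\|\theta_m-u_m\|^2\le(1+3\eta)\sigma^2 .$$

For the current space $V\supseteq V_w$, write
$$r=P_V^\perp\theta_0,\qquad\rho=\|r\|^2,\qquad\gamma=\Theta^\top r\in\mathbb R^H .$$
The quantity $\rho$ never increases. Let $(\nu,n)$ attain the minimum in (1). Then $\|\nu\|^2\le\bar n\epsilon/(\sigma^2d)$, so initially $\rho\le v\|\nu\|^2\le L\epsilon$.

We prove the following by induction. At the start of round $\ell\le L+1$, no honest source has been evicted, and
$$\frac1\rho\ge(1-c_1\eta)\frac{\ell}{L\epsilon}\tag{8}$$
for an absolute constant $c_1$. The case $\ell=1$ was just shown. Assume (8) for some $\ell\le L$ and for all earlier rounds. Then $\rho\le2\epsilon_\ell$ throughout round $\ell$, and $\rho\le4\epsilon_\ell$ held at the latest refresh.

**Step 3: accuracy of bids and checks.** We apply Lemma C.1 to an honest source $m$ and the target. Let $F$ be the orthogonal complement of $V$ at the latest refresh. Since $u_m,u_0\perp F$, the projected residuals are $P_F\theta_m$ and $P_F\theta_0$. Their squared norms are at most $\Delta_w$ and $4\epsilon_\ell$.

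By Lemma A.1, the target has $\tau_0\le2(\sigma^2+4\epsilon_\ell)$. Since $\epsilon\le\min(\sigma^2,\epsilon_\ell)$, the two noise levels satisfy
$$\omega_m^2\le\frac{2\sigma^2M\Lambda}{\eta N},\qquad\omega_0^2\le\frac{10\,\epsilon_\ell}{C_2M\Lambda^2}.$$

We use the lemma for $(g_m,g_0)$ with a fixed basis of $F$. We also use it for $(g_m',g_0')$ with the normalized blocks $\bar g$ delivered since the refresh. The transcript depends on $g_m'$ and $g_0'$ only through their coordinates along these blocks, so the hypothesis holds. The factor $\sqrt{\tau_m\tau_0}/\sigma^2$ is $O(\sqrt L)$, so all these applications together fail with probability at most $\delta/2$.

Since $\gamma_m=\theta_m^\top P_F\theta_0-\theta_m^\top P_j\theta_0$, we obtain, for honest $m$ and for every delivered block,
$$(c_m-\gamma_m)^2=O(\Lambda)\big(\omega_0^2\Delta_w+\omega_m^2\epsilon_\ell+d\,\omega_m^2\omega_0^2\big),$$
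$$\langle\bar g,g_0'-\theta_0\rangle^2=O(\Lambda\omega_0^2\|\bar g\|^2).$$

An honest block uses new samples, and $\langle\bar g,\theta_0\rangle=\langle g,r\rangle$. Lemma A.2 and (7) therefore give
$$(\langle\bar g,\theta_0\rangle-\gamma_m)^2=O(\Lambda\epsilon_\ell v/d),$$
$$\|\bar g\|\le\sqrt{\Delta_w}+\sqrt{(1+5\eta)v/d}\,\big(\sqrt d+O(\sqrt\Lambda)\big)\le(1+5\eta)\sqrt v .$$

Now substitute the bounds on $\omega_m,\omega_0,\Delta_w$ and $v$. For blocks that pass the norm test, each of the three squared errors is at most
$$O(\eta^{-4})\Big(\frac1{C_2}+\frac{M\Lambda^2}{d}\Big)\frac{\epsilon_\ell\sigma^2d}{N}\le\phi^2 .$$
Two facts follow. Every honest block is accepted. Every accepted block, honest or not, satisfies $|\langle\bar g,\theta_0\rangle|\ge|c_m|-4\phi$.

**Step 4: progress in a round.** From now on, $\rho$ and $\gamma$ denote the values at the start of round $\ell$. If $\rho\le\epsilon_\ell/2$, then (8) already holds for $\ell+1$. Assume otherwise, and put $\Gamma^2=\sum_{j\le q}\gamma_{[j]}^2$.

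We have $\rho=\sum_m\nu_m\gamma_m$, with $n_m\le\bar n$ and $\sum_mn_m\le q\bar n$. By Cauchy–Schwarz,
$$\rho^2\le\sum_m\frac{\nu_m^2}{n_m}\sum_mn_m\gamma_m^2\le\frac{\epsilon\bar n}{\sigma^2d}\Gamma^2=\frac{L\epsilon}{v}\Gamma^2.\tag{9}$$
Since $\rho>\epsilon_\ell/2$ and $\epsilon_\ell\ge\epsilon$, this also gives $q\phi^2=\eta^2\epsilon_\ell v/L\le4\eta^2\Gamma^2$.

Let $\Pi$ be the total decrease of $\|r\|^2$ in this round. Let $\gamma^{(j)}$ be the correlation vector at the bid for the $j$th accepted block. The residual moves within $V_w^\perp$, and by Pythagoras it moves by at most $\sqrt\Pi$. Hence
$$\|\gamma^{(j)}-\gamma\|^2\le\Delta_w\Pi .$$

At that bid at most $j-1$ honest sources are ineligible. The winning bid therefore has absolute value at least $\gamma^{(j)}_{[j]}-\phi$. Adding a nonzero $\bar g$ to $V$ lowers $\|r\|^2$ by $\langle\bar g,\theta_0\rangle^2/\|\bar g\|^2$. Consequently
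$$(1+5\eta)^2v\,\Pi\ge\sum_{j\le q}\big(\gamma^{(j)}_{[j]}-5\phi\big)_+^2 .$$
If the round ends early, every honest source has been accepted. The missing indices then exceed $|H|$. We set $\gamma^{(j)}=\gamma$ for them, and their terms vanish.

Apply the triangle inequality and Lemma C.2 with $B^2=\Delta_w\Pi$. Using (7) and $1+\log q\le\Lambda$, we get
$$(1+5\eta)\sqrt{v\Pi}\ge(1-\eta)\Gamma-\eta\sqrt{v\Pi}-10\eta\Gamma .$$
Together with (9), this gives $\Pi\ge(1-c_1\eta)\rho^2/(L\epsilon)$. Therefore
$$\frac1{\rho-\Pi}\ge\frac1\rho+\frac{\Pi}{\rho^2}\ge(1-c_1\eta)\frac{\ell+1}{L\epsilon},$$
which completes the induction.

**Step 5: conclusion.** The final space has error at most $(1+O(\eta))\epsilon$. By Lemma A.1, the final fit adds $O(\sigma^2\eta^{-4}\Lambda M/n')\le\eta\epsilon$. ∎

## D PROOF OF THEOREM 5.3

**(a)** For a fixed allocation $n$, least-squares duality gives
$$\Big(\min_{\Theta\nu=\theta_0}\sum_{m\in H}\nu_m^2/n_m\Big)^{-1}=\min_{\langle u,\theta_0\rangle=1}\sum_{m\in H}n_m\langle u,\theta_m\rangle^2 .$$
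The objective on the right is convex in $u$ and linear in $n$. Its maximum over $\mathcal N$ is a squared seminorm of $u$, so it attains its minimum on the constraint set. By the minimax theorem, there is a $u$ such that $\alpha_m=\langle u,\theta_m\rangle$ satisfies
$$\alpha_0=1,\qquad\sum_{m\in H}n_m\alpha_m^2\le\sigma^2d/\epsilon^\star\quad\text{for all }n\in\mathcal N .$$

The perturbed parameters are $\theta_m+\alpha_m\xi$. Let the Byzantine sources send zeros, and let $m_i$ be the honest party that supplies the $i$th remaining sample. The posterior of $\xi$ is Gaussian with precision
$$J=\frac{\eta d}{\epsilon^\star}I+\sigma^{-2}\sum_i\alpha_{m_i}^2x_ix_i^\top .$$
Each $x_i$ is drawn after $m_i$ is chosen, so
$$\mathbb E\operatorname{tr}J\le\frac{d^2}{\epsilon^\star}\Big(1+\eta+\frac{n_0\epsilon^\star}{\sigma^2d}\Big).$$
The posterior expected error is at least $\operatorname{tr}(P_V^\perp J^{-1})$. By Cauchy–Schwarz, this is at least $(d-p)^2/\operatorname{tr}J$. Jensen's inequality finishes the proof.

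**(b)** Form $K$ groups of $1/\mu$ sources, and give the groups orthogonal parameters of norm $R$. The remaining sources are honest with parameter zero. Declare $k$ uniformly random groups honest. The other groups follow the protocol with their own parameters. Let $\theta_0$ be the parameter of a uniformly random honest group.

Then $\theta_0$ is uniform over the $K$ parameters and independent of $V$. Hence $\mathbb E\|P_V\theta_0\|^2\le pR^2/K$.

**(c)** Put $\rho=\epsilon^\star\sqrt{M/a}/100$ and $n_1=\lceil10N/M\rceil\le11N/M$. Let every source follow the protocol with an independent parameter $\theta_m\sim N(0,\rho I/d)$. Under $\mathbb P_j$, the target parameter is $\theta_j$ and $H=\{j\}$. Under $\mathbb P_0$, the target parameter is a further independent draw.

Let $\mathcal E_j$ be the event that the learner requests more than $n_1$ samples from source $j$. By Markov's inequality, some $j$ has $\mathbb P_0(\mathcal E_j)\le0.1$.

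Let $\mathcal F$ consist of the target data, the first $n_1$ samples of source $j$, all data of the other sources, and the learner's coins. It determines $\mathcal E_j$, and it determines the output when $\mathcal E_j$ fails.

The law of $\mathcal F$ differs between $\mathbb P_0$ and $\mathbb P_j$ only in the joint law of the labels of the target and of source $j$. Given their designs $X_0$ and $X_j$, these labels are centered Gaussian, with covariance at least $\sigma^2I$ under $\mathbb P_0$. The two covariances differ only by the off-diagonal block $(\rho/d)X_0X_j^\top$ and its transpose.

Devroye et al. (2018, Theorem 1.1) show that, for positive definite $S$ and $S'$,
$$\mathrm{TV}\big(N(0,S),N(0,S')\big)\le\tfrac32\|S^{-1/2}(S'-S)S^{-1/2}\|_F .$$
Since $\mathbb E\|X_0X_j^\top\|_F^2=n_0n_1d$ and $n_0=aN/d$, we get
$$\mathbb P_j(\mathcal E_j)\le0.1+\frac{3}{\sqrt2}\,\frac{\rho\sqrt{n_0n_1d}}{\sigma^2d}\le0.18 .$$

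Let $W$ be the posterior covariance of $\theta_j$ given $\mathcal F$ under $\mathbb P_j$. We always have $\operatorname{tr}W\le\rho$. As in part (a),
$$\mathbb E\operatorname{tr}W\ge\frac{\rho}{1+(n_0+n_1)\rho/(\sigma^2d)}\ge\frac{\rho}{1.12}.$$
The Bayes risk is therefore at least $\mathbb E\operatorname{tr}W-0.18\rho\ge\rho/2$.

**(d)** Draw $\theta_0$ uniformly from the sphere of squared radius $\rho=c'\sigma^2/(\bar n\log M)$, where $c'$ is a small absolute constant. Let $p_\theta$ be the density of $\bar n$ samples with parameter $\theta$.

Under $p_{\theta_0}$ and given $X$, the variable $\log(p_{\theta_0}/p_0)$ is $N(S/2,S)$, where $S=\|X\theta_0\|^2/\sigma^2$. Since $\bar n\ge\log M$, we have $S=O(c'/\log M)$ except with probability $M^{-3}$. For small $c'$, the event $p_{\theta_0}>2p_0$ therefore has probability at most $1/(10M)$.

Make each source honest independently with probability $1/2$. A Byzantine source draws its dataset from the density proportional to $(p_0-p_{\theta_0}/2)_+$, a function whose integral is at least $1/2$. The resulting mixture differs from $p_0$ in total variation by at most
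$$\int(p_{\theta_0}/2-p_0)_+\le\frac1{20M}.$$
The data of all sources are thus within total variation $0.05$ of data independent of $\theta_0$.

For independent data, $\mathbb E\|P_V\theta_0\|^2\le\rho/4$, so the error is at least $\rho/2$ with probability at least $1/2$. Also $\mathbb P(|H|<M/4)\le e^{-M/8}\le0.05$. Hence, with probability at least $0.4$, we have $|H|\ge M/4$ and error at least $\rho/2$. Some fixed pair $(\theta_0,H)$ with $|H|\ge M/4$ therefore has expected error at least $\rho/5$. ∎
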